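# The cost of folding a chiral symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise invertible flows such as RAD fold the input space so that symmetric regions can share one latent description. However, their layers fold one coordinate at a time, which suits mirror symmetries better than rotations. We ask how much of the data domain an $L$-Lipschitz encoder of unlimited depth must give up in order to remove a finite group $G\subset O(d)$. Let $W$ be the subgroup generated by the reflections in $G$. At any small fixed tolerance, the lost volume is zero when $G=W$, and has order exactly $L^{-\lceil d/2\rceil}$ when the index $[G:W]$ is even. For the remaining groups the exponent lies between $\lceil d/2\rceil$ and $\lceil(2d-1)/3\rceil$, and the second value is attained in every dimension $d\equiv2\pmod 3$. Odd symmetries can therefore be strictly cheaper than even ones.

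## 1 Introduction

Flow based models describe a distribution through a map into a latent space. In the RAD model of Dinh et al. (2019), the log-likelihood has the form
$$\log p_X(x)=\log p_Z(F(x))+J(x),$$
where $F$ is continuous and piecewise invertible, and $J$ collects the Jacobian and gating terms. Since $F$ is many-to-one, several regions can reuse the same part of $p_Z$, as in the folding picture of Montúfar et al. (2014). Discrete symmetries are one of the stated motivations for RAD. Absolute values and sorting later served the same purpose in Nielsen et al. (2020).

Both of these operations remove groups generated by reflections. For other groups, a standard approach is to select one point from each orbit, which often cannot be done continuously (Dym et al., 2024). This does not settle the matter for RAD, whose output can be any code for the orbit. For instance, $z\mapsto z^n$ removes a planar rotation continuously without selecting a representative.

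The familiar obstructions for flows and narrow networks assume invertible layers or essentially monotone activations (Johnson, 2019; Cornish et al., 2020; Hwang, 2023). Folding is known to defeat some of them, including the linking obstruction (Ren and Lim, 2026). Moreover, a topological obstruction may disappear once a set of small measure is discarded (Kvalheim and Sontag, 2023). For a density model, the size of that set is what matters.

In this paper we determine how this size depends on the Lipschitz constant $L$ of the encoder. Cutting the domain along a wall loses a volume of order $1/L$. We show that $L^{-\lceil d/2\rceil}$ is always achievable (Theorem 1), and that no depth or choice of conditioning networks improves on it when $[G:W]$ is even (Theorem 3). This covers point reflection and the permutations of particles in two or more dimensions. Groups of odd index meet a second obstruction, with exponent $\lceil(2d-1)/3\rceil$. Odd rotations attain that exponent up to rounding (Theorem 2).

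## 2 Model definition

Throughout, $d\ge2$, the group $G\subset O(d)$ is finite, and the data domain $\Omega\subset\mathbb R^d$ is nonempty, bounded, open, connected and $G$-invariant.

### 2.1 Folding

A *fold* is a continuous map of $\mathbb R^d$ that changes one coordinate,
$$(y,t)\mapsto (y,f(y,t)),\qquad y\in\mathbb R^{d-1}.$$
An *encoder* is a finite composition of folds and homeomorphisms of $\mathbb R^d$. An element-wise coupling layer is a composition of folds. Hence every stack of RAD coupling layers with continuous conditioners is an encoder, even with arbitrary bijective flows in between.

Our lower bounds hold for this whole class. Our constructions use general homeomorphisms, and need their folds only up to a small uniform error on a compact set. By interpolating on a fine triangulation and perturbing the vertex values, we can take each $f$ piecewise linear, with nonzero slopes in $t$, and equal to $t$ far away. Such a fold is a piecewise invertible surjection in the sense of RAD, possibly with many pieces.

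### 2.2 Sharing

Let $D(x,y)=\min_{g\in G}|gx-y|$ be the distance between orbits. A map $F$ *shares* an invariant set $A$ with *tolerance* $\epsilon$ if, for all $x,y\in A$ and $g\in G$,
$$|F(gx)-F(x)|\le\epsilon,\qquad |F(x)-F(y)|\ge D(x,y)-\epsilon. \tag{1}$$

The first condition makes every 1-Lipschitz function of the latent variable nearly invariant. The second ensures that no invariant structure is lost. Indeed, if $\log p$ is invariant and 1-Lipschitz, then
$$\ell(z)=\inf_{y\in A}\big(\log p(y)+|z-F(y)|\big)$$
is 1-Lipschitz and $|\log p-\ell\circ F|\le\epsilon$ on $A$.

If a continuous map on a compact invariant set has exactly the orbits as fibers, a large multiple of it satisfies (1). This follows from the compactness of $\{D\ge\epsilon\}$, and we call it *rescaling*.

We call $\Omega\setminus A$ the *seam*. Our object of study is
$$V_\epsilon(L)=\inf\operatorname{vol}(\Omega\setminus A),\qquad L\ge1,$$
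where the infimum runs over encoders that are $L$-Lipschitz on $\Omega$ and invariant Borel sets $A\subset\Omega$ that they share with tolerance $\epsilon$. The Lipschitz bound concerns only the complete encoder.

### 2.3 Chirality

Let $W$ be the subgroup generated by the hyperplane reflections in $G$. We call $G$ *chiral* if $G\ne W$. The mirrors cut space into chambers, which $W$ permutes simply transitively, and each closed chamber meets each $W$-orbit once (Humphreys, 1990, §1.12).

Let $\Omega^\circ$ be the set of points of $\Omega$ with trivial stabilizer. Fix a component $R$ of $\Omega^\circ$ and put $H=\{g\in G:gR=R\}$. Then
$$|H|=[G:W]. \tag{2}$$
To see this, join $R$ to $gR$ by a path in $\Omega$ that avoids the fixed subspaces of codimension at least two and is transverse to the mirrors. At each mirror it passes from a component to the reflection of that component. Thus $gR=wR$ for some $w\in W$, and $G=WH$. Since $R$ lies in one chamber, $W\cap H$ is trivial.

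## 3 Building the encoder

### 3.1 A minimal example

The case $G=W$ is classical. Fix a chamber and a vector $\nu$ inside it. For each wall, reflect the points that lie on its wrong side. In rotated coordinates this is the fold $t\mapsto|t|$. It is 1-Lipschitz, preserves orbits, and increases $\langle x,\nu\rangle$ whenever it moves $x$. After $|W|$ sweeps through the walls, every point lies in the closed chamber. Therefore $V_\epsilon(L)=0$.

### 3.2 Thin seams

For a general group, we first move most of the mass close to a skeleton of low dimension. The device is that of the deformation theorem of Federer and Fleming (1960), also used for Sobolev maps by Bethuel (1991).

**Lemma 1.** *Take a locally finite subdivision of $\mathbb R^d$ into convex polytopes and let $j<d$. Let $S$ be the union of the $j$-faces of the cells meeting $\overline\Omega$, and let $O$ be a neighborhood of $S$. There is $C$ such that, for all small $\delta>0$, some homeomorphism $\rho$ of $\mathbb R^d$ has the following properties:*

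- *it preserves each cell and commutes with the isometries that preserve the subdivision;*
- *it is $C/\delta$-Lipschitz on $\Omega$;*
- *$\operatorname{vol}(\Omega\setminus\rho^{-1}O)\le C\delta^{j+1}$.*

*Proof.* Pass to the barycentric subdivision. Call a vertex low if it is the centroid of a cell of dimension at most $j$, and high otherwise. Let $t(x)$ be the sum of the high barycentric coordinates of $x$. Let $\chi$ interpolate linearly the values $\chi(0)=0$, $\chi(1-\delta)=\delta$ and $\chi(1)=1$.

Define $\rho$ by multiplying the high coordinates by $\chi(t)/t$ and the low ones by $(1-\chi(t))/(1-t)$, fixing the points with $t\in\{0,1\}$. Its inverse is the same construction with $\chi^{-1}$. Its derivatives in barycentric coordinates are $O(1/\delta)$, which gives the Lipschitz bound on any ball containing $\Omega$.

For small $\delta$, the points of $\Omega$ with $t\le1-\delta$ are sent into $O$. Each $d$-simplex has $j+1$ low vertices, so the set $\{t>1-\delta\}$ occupies a volume $O(\delta^{j+1})$ of it. ∎

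**Theorem 1.** *For every $G$, $\Omega$ and $\epsilon>0$, there is $C$ such that*
$$V_\epsilon(L)\le C\,L^{-\lceil d/2\rceil}.$$

*Proof.* Put $j=\lceil d/2\rceil-1$, so that $2j+1\le d$. Cut $\mathbb R^d$ by all $G$-images of the hyperplanes of a fine cubical grid, obtaining cells of diameter at most $\epsilon/8$. The skeleton $S$ of Lemma 1 is then invariant.

The compact metric space $S/G$ is a finite union of embedded $j$-simplices, so it has dimension $j$. By the Menger–Nöbeling theorem it embeds in $\mathbb R^{2j+1}$. Rescaling gives a continuous $f:S\to\mathbb R^d$ that shares $S$ with tolerance $\epsilon/4$.

We now compute $f$ one coordinate at a time. Triangulate $\mathbb R^d$ finely with $S$ as a subcomplex. Perturb generically the positions of the vertices of $S$ and the values of $f$ at these vertices. This gives a piecewise linear homeomorphism $\iota$ of $\mathbb R^d$, and a piecewise linear map $\tilde f$ within $\epsilon/8$ of $f$, such that each map
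$$\Phi_i=(\tilde f_1,\dots,\tilde f_i,\iota_{i+1},\dots,\iota_d)$$
sends the vertices of $S$ to points in general position. Two $j$-simplices have at most $d+1$ vertices together, so $\Phi_i$ is injective on $S$.

The function $\tilde f_{i+1}\circ\Phi_i^{-1}$ is therefore well defined. It extends piecewise linearly to $\mathbb R^d$, giving a fold that turns $\Phi_i$ into $\Phi_{i+1}$. We obtain a fixed piecewise linear encoder $F_0$ equal to $\tilde f$ on $S$. It shares some invariant neighborhood $O$ of $S$ with tolerance $3\epsilon/4$.

The map $\rho$ of Lemma 1 commutes with $G$ and moves points by at most $\epsilon/8$. Hence $F_0\circ\rho$ shares $\Omega\cap\rho^{-1}O$ with tolerance $\epsilon$. For large $L$, take $\delta$ to be a suitable constant times $1/L$. For bounded $L$, take $A$ empty. ∎

### 3.3 Odd rotations

Above half the dimension, different copies of the skeleton can collide. If they only collide in pairs, and the group has odd order, a fixed rule can decide which copy passes on top.

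**Theorem 2.** *Let $n\ge3$ be odd, and let $G$ be generated by the rotation through $2\pi/n$ in the first two coordinates. Suppose that $\overline\Omega$ avoids the axis $x_1=x_2=0$. For every $\epsilon>0$ there is $C$ such that*
$$V_\epsilon(L)\le C\,L^{-\lfloor(2d-1)/3\rfloor}.$$

*Proof.* By Theorem 1 we may assume $d\ge4$. Put $j=\lfloor(2d-4)/3\rfloor$. Off the axis, use the coordinates $(\theta,w,s)$, where $(r,\theta)$ are polar coordinates for $(x_1,x_2)$, $w=(\log r,x_3,\dots,x_{d-1})$ and $s=x_d$. Write $p=(\theta,w)$ and $c(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$. Define
$$u_t(p)=(n\theta,\;w+t\,c(\theta)),\qquad e_t(p,s)=(u_t(p),s).$$
Each $e_t$ is a local diffeomorphism, and the fibers of $e_0$ are the orbits. Choose a tube $N=S^1\times\overline B^{d-1}$ whose interior contains $\overline\Omega$. For large $T$, the map $u_T$ is injective on the projection of $N$, so $e_T$ embeds $N$.

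*The embedding $e_T|_N$ extends to a diffeomorphism of $\mathbb R^d$.* All embedded circles are isotopic when $d\ge4$. By uniqueness of tubular neighborhoods, $e_T|_N$ is therefore isotopic to a fiberwise rotation of $N$. This rotation has a class in $\pi_1SO(d-1)\cong\pi_1GL_d^+\cong\mathbb Z/2$, equal to the class of the Cartesian Jacobian of $e_T$ along the core circle. Deforming $e_T$ to $e_0$ shows that the class is $n-1\equiv0$. Thus $e_T|_N$ is isotopic to the inclusion, and isotopy extension applies (Hirsch, 1976, Chapters 4 and 8).

*A generic skeleton has no triple collisions.* Take a fine triangulation whose cells meeting $\overline\Omega$ lie inside $N$. Let $S$ be its skeleton as in Lemma 1, and $S'$ the projection of $S$ to the $p$ coordinates. Three distinct points of $S'$ in one fiber of $u_t$ have angles at least $2\pi/n$ apart. They therefore come from disjoint simplices, whose vertices can be moved independently.

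Such a collision imposes $2(d-1)$ equations on at most $3j+1$ unknowns, including $t$. Since $3j+1<2(d-1)$, Sard's theorem rules out all triple collisions after a generic small perturbation of the vertices.

*Double collisions can be lifted apart.* For $1\le i<n$, let $Z_i$ be the set of $(t,p)\in[0,T]\times S'$ such that $u_t(p)=u_t(p')$ for some $p'\in S'$ with angle $\theta+2\pi i/n$. These compact sets are pairwise disjoint and avoid $t=T$. The partner $(t,p')$ belongs to $Z_{n-i}$.

Choose a smooth function $\psi$ that vanishes at $t=T$, equals a large constant $b$ on $Z_i$ for $i<n/2$, and equals $-b$ on $Z_i$ for $i>n/2$. Since $n$ is odd, partners receive opposite values. The local diffeomorphisms
$$\tilde e_t(p,s)=\big(u_t(p),\;s+\psi(t,p)\big)$$
are thus injective on $S$, and by compactness on a common neighborhood of $S$. They form an isotopy with $\tilde e_T=e_T$. By isotopy extension, $\tilde e_0$ agrees near $S$ with a diffeomorphism of $\mathbb R^d$.

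The maps $\tilde e_0$ and $e_0$ differ only in the last coordinate. One further fold therefore gives a smooth encoder $F_0$ equal to $e_0$ on a neighborhood $O$ of $S$.

Finally, let $\lambda e_0$ share $\overline\Omega$ with tolerance $\epsilon/2$. The factor $\lambda$ does not depend on the triangulation. If the latter is fine enough, $\lambda F_0\circ\rho$ is within $\epsilon/4$ of $\lambda e_0$ on $A_0=\Omega\cap\rho^{-1}O$. It then shares $\bigcap_g gA_0$ with tolerance $\epsilon$, and the seam has volume $O(\delta^{j+1})$. Taking $\delta$ of order $1/L$ finishes the proof. ∎

## 4 Obstructions

We will show that an encoder must stack the copies of the data in a linear order, and that a chiral symmetry preserves no such order. The idea of ordering sheets by an extra coordinate comes from the theory of projected embeddings (see Akhmetiev and Melikhov, 2017). Here the encoder is controlled only on a set of low dimension. We recover the order there from parity counts in the manner of van Kampen (1932), and from a version of the triple linking number of Milnor (1954).

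### 4.1 Crossings

All counts in this section are modulo 2. Let $\Phi:X\to\mathbb R^r$ be continuous on a compact metric space, and let $Z$ be open and closed in $\Phi^{-1}(0)$. On a compact $r$-manifold $M\subset X$ whose boundary misses $Z$, the *number of points of $Z$* means the mod 2 degree of $\Phi$ on an isolating neighborhood of $Z\cap M$.

This number is additive and stable under small perturbations. It vanishes if $M$ is closed and bounds in $X$, because it is the value on $M$ of a class in $H^r(X,X\setminus Z;\mathbb Z/2)$.

Fix an integer $q$ with $d/2\le q\le d-1$. We use four terms.

- A set is *thin* if it is a finite union of compact smooth submanifolds, possibly with corners, of dimension at most $q$.
- A closed ball $U\subset R$ is *small* if $\operatorname{dist}(U,gU)>\operatorname{diam}U$ for all $g\ne1$ in $G$. On such a ball $D(x,y)=|x-y|$.
- A *crossing* is an ordered pair $(\sigma,\tau)$ of smooth discs in a small ball that meet only at one interior point, transversally. Their dimensions add up to $d$ and are both at most $q$. We allow the discs to be shrunk around that point.
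- A *bridge* between crossings $(\sigma,\tau)$ and $(\sigma',\tau')$ is a closed $d$-manifold $M\subset\Gamma\times\Gamma$, where $\Gamma$ is a thin subset of a small ball. It must meet the diagonal in exactly two points, near which it coincides with the *cells* $\sigma\times\tau$ and $\sigma'\times\tau'$.

**Lemma 2.** *Any two crossings are joined by a finite chain of bridges.*

*Proof.* First take two crossings of type $(i,d-i)$ at distinct interior points of a small ball. Inside the ball, choose round spheres of these dimensions that meet transversally in two points. Every crossing is linear in some chart, and the chart can have either orientation.

By the disc theorem, two disjoint, positively embedded $d$-discs can be carried to any other two by a diffeomorphism of the open ball (Hirsch, 1976, §8.3). We can therefore move the spheres so that their two crossings are the given ones. Their product is a bridge. Since $R$ is connected, all crossings of one type are joined.

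Next suppose that the types $(i,d-i)$ and $(i+1,d-i-1)$ are both allowed. Place in a small ball a scaled copy of the boxes
$$Q=[-1,1]^i\times\{0\}\times[-2,1],\qquad Q'=\{0\}\times[-1,1]^{d-i-1}\times[-1,2].$$
Both are thin. They meet in a segment with one end on $\partial Q$ and the other on $\partial Q'$. Thus $\partial(Q\times Q')$ is a bridge between the two types. ∎

### 4.2 Stacking order

**Proposition 3.** *Suppose that either*

*(a) $|H|$ is even and $q=\lceil d/2\rceil$, or*

*(b) $|H|>1$ and $q=\lceil(2d-1)/3\rceil$.*

*Then there are a thin invariant set $\Gamma\subset\Omega^\circ$ and $\epsilon_0>0$ such that no encoder shares $\Gamma$ with tolerance $\epsilon_0$.*

*Proof.* We first construct $\Gamma$. In case (b), write $d+1=c_1+c_2+c_3$ with each $c_i\ge\lfloor(d+1)/3\rfloor$. In the unit sphere of $\mathbb R^{c_1}\times\mathbb R^{c_2}\times\mathbb R^{c_3}$, let $C_i$ be the set where the $i$-th block vanishes. It is a sphere of dimension $d-c_i\le q$.

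These spheres are pairwise transverse and have no common point. Within each of them, the intersections with the other two are spheres with linking number one. By stereographic projection from a point outside them, followed by a similarity, place them in a small ball. There $C_i$ bounds a flat disc $B_i$.

Choose a finite nonempty list of crossings, closed under $H$ and under exchanging the two discs. In case (b), include a crossing for each ordered pair $i\ne l$ and each component of $C_i\cap C_l$. It consists of a disc $\sigma$ of full dimension in $C_i$ and a disc $\tau\subset C_l$ normal to that component.

Join the list by finitely many bridges. Shrink the discs, respecting the symmetries of the list, so that each bridge contains its two cells disjointly. Let $\Gamma$ be the union of the $G$-images of all the thin sets involved, including the $C_i$ in case (b). The discs $B_i$ are not included.

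Suppose that an encoder $F$ shares $\Gamma$ with a tolerance $\epsilon$ that is small compared with this fixed configuration.

*Step 1: crossings survive every layer.* Let $F_l$ be the composition of the first $l$ layers. If $F_l(x)=F_l(y)$, then $F(x)=F(y)$. On a bridge this forces $|x-y|\le\epsilon$, so $(x,y)$ is interior to one of the two cells.

We claim that $F_l(x)-F_l(y)$ has an odd number of zeros on each cell. This holds for $l=0$. The number is the degree of the map $F_l\times F_l$ from $\partial(\sigma\times\tau)$ to the space of pairs of distinct points, which is homotopy equivalent to $S^{d-1}$. A homeomorphism layer therefore preserves it.

For a fold, write $F_l=(u,v)$ and $F_{l+1}=(u,v')$. On a bridge with the interiors of its cells removed, the zeros of $u(x)-u(y)$ split into four open and closed parts, according to the signs of $v(x)-v(y)$ and $v'(x)-v'(y)$. Let $z_{\pm\pm}$ be their numbers on the boundary of a cell. The two cell boundaries together bound the rest of the bridge, so each of these four numbers is the same for all our crossings.

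Exchanging $\sigma$ and $\tau$ reverses both signs, so $z_{+-}=z_{-+}$. The degrees before and after the fold are $z_{++}+z_{+-}$ and $z_{++}+z_{-+}$. They agree, which proves the claim.

*Step 2: one extra coordinate makes the encoder injective.* Replace each homeomorphism layer by its product with the identity of $\mathbb R$, and each fold by the injective map
$$(y,t,s)\mapsto\big(y,\;f(y,t)+\eta s,\;\eta t\big).$$
Compose these maps and restrict to $s=0$. As $\eta\to0$, the result converges to $(F,0)$ uniformly on compact sets. We obtain a continuous injection $E=(P,h):\mathbb R^d\to\mathbb R^d\times\mathbb R$ with $|P-F|\le\epsilon$ on $\Omega$. We call $h$ the height.

*Step 3: any two copies are comparable.* Let $a\ne b$ belong to $H$. For $x,y\in\Gamma$ in one small ball, $P(ax)-P(by)$ is within $4\epsilon$ of $F(x)-F(y)$. By (1), every zero of the linear homotopy between these maps satisfies
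$$|x-y|\le5\epsilon. \tag{3}$$
By Step 1, $P(ax)-P(by)$ thus has an odd number of zeros on each cell.

If $U$ is small, then $aU$ and $bU$ are disjoint. Since $E$ is injective, the zeros on all of $U\times U$ split into two open and closed parts, according to the sign of $h(ax)-h(by)$. Let $m_{ab}$ be the number of zeros on a cell where this sign is positive. Every bridge bounds in the convex set $U\times U$, so $m_{ab}$ is the same for all our crossings.

Exchanging the two discs, and moving a crossing by $g\in H$, give respectively
$$m_{ab}+m_{ba}=1,\qquad m_{ag,bg}=m_{ab}. \tag{4}$$
In case (a), $H$ contains an element $g$ of order two. Then $m_{1,g}=m_{g,1}$, which contradicts (4).

*Step 4: the comparison has no cycles.* Assume (b), and say that $a$ is above $b$ when $m_{ab}=1$. By (4), this is a tournament on $H$ that is invariant under a transitive action. It cannot be a linear order, since it has no distinguished top element. So it contains a cycle $a_1,a_2,a_3$. Writing $m_{il}$ for $m_{a_ia_l}$, we get
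$$m_{21}m_{31}+m_{12}m_{32}+m_{13}m_{23}=0. \tag{5}$$

Approximate $E\circ a_i$ on $B_i$ by a smooth map $(P_i,h_i)$, closely enough that the three images stay disjoint and the counts above are unchanged. After small generic translations, all coincidence equations below are transverse. Consider
$$P_1(x_1)=P_2(x_2)=P_3(x_3). \tag{6}$$
At each solution, the three heights are distinct.

Fix an ordering $\omega$ of the heights. The solutions in $B_1\times B_2\times C_3$ with this ordering form a compact 1-manifold. Its ends lie in $C_1\times B_2\times C_3$ and $B_1\times C_2\times C_3$, so these two products have the same number of such solutions. Permuting the indices, we find that the number $N_\omega$ of such solutions on a product of two spheres and one disc does not depend on which factor is the disc.

We now count the solutions whose third height is lowest, using $C_1\times B_2\times C_3$. For $i=1,2$, let
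$$Y_i=\{(x,z)\in C_i\times C_3:\ P_i(x)=P_3(z),\ h_i(x)>h_3(z)\}.$$
This is a closed manifold of the same dimension as $C_i\cap C_3$. By (3), its projection to $C_3$ lies in a narrow tubular neighborhood of $C_i\cap C_3$. The projection meets each chosen normal disc $m_{i3}$ times. In that neighborhood it is therefore homologous to $m_{i3}[C_i\cap C_3]$. This includes the case where $C_i\cap C_3$ is a pair of points.

Replacing $C_2$ by $B_2$ in the definition of $Y_2$ gives a manifold bounded by $Y_2$. The solutions we are counting are its intersections with $Y_1$, after projection to $C_3$. Their number is the linking number of the projections of $Y_1$ and $Y_2$ in the sphere $C_3$, which is $m_{13}m_{23}$.

The same holds for the other two choices of lowest height. Hence the left side of (5) equals $\sum_\omega N_\omega$, the total number of solutions of (6) on $C_1\times B_2\times C_3$. We can also find this total by repeating the linking computation without conditions on the heights. By Step 3 both multiplicities are then 1, so the total is 1. This contradicts (5). ∎

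By rescaling and (2), no encoder for a chiral group has exactly the orbits as its fibers on $\Omega$, even without a Lipschitz bound.

### 4.3 Volume of the seam

The seam must meet every slightly displaced copy of $\Gamma$. Averaging over displacements turns this into a bound on its volume.

**Theorem 3.** *Let $G$ be chiral. There are $c,\epsilon_1>0$ such that, for all $0<\epsilon\le\epsilon_1$ and $L\ge1$,*
$$V_\epsilon(L)\ge c\,L^{-\lceil(2d-1)/3\rceil}.$$
*If $[G:W]$ is even, then*
$$V_\epsilon(L)\ge c\,L^{-\lceil d/2\rceil}.$$

*Proof.* By (2), Proposition 3 supplies $\Gamma$ and $\epsilon_0$ for the relevant exponent $q$. Put $\epsilon_1=\epsilon_0/7$.

The action is free near $\Gamma$. Summing the translates of locally supported vector fields, we obtain finitely many smooth, compactly supported, equivariant fields $\xi_i$ that span $\mathbb R^d$ at every point of $\Gamma$. Let
$$\phi(x)=x+\sum_i\alpha_i\xi_i(x),$$
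with $\alpha$ uniform in a small cube around zero. If the cube is small enough, $\phi$ is always an equivariant 2-Lipschitz diffeomorphism that moves points by at most $\epsilon_1$ and sends $\Gamma$ into $\Omega$. For $x\in\Gamma$, the random point $\phi(x)$ has a density bounded by a constant independent of $x$.

Suppose that an $L$-Lipschitz encoder $F$ shares $A$ with tolerance $\epsilon_1$. It then shares
$$A^+=\{x\in\Omega:\operatorname{dist}(x,A)<\epsilon_1/L\}$$
with tolerance $5\epsilon_1$. If $\phi(\Gamma)\subset A^+$, the encoder $F\circ\phi$ shares $\Gamma$ with tolerance $7\epsilon_1=\epsilon_0$. This is impossible.

Since $\Gamma$ is thin, it has an $\epsilon_1/(3L)$-net of $O(L^q)$ points. For every $\alpha$, at least one of these points must be sent into $\Omega\setminus A$. The union bound gives
$$1\le C\,L^q\operatorname{vol}(\Omega\setminus A).\qquad∎$$

## 5 Examples

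Combining the three theorems gives the following orders for $V_\epsilon(L)$, at any sufficiently small fixed tolerance. Here $n\ge2$, and a ring is a solid torus around the rotation axis. In the other rows the domain is a ball.

| Symmetry | Smallest seam |
|---|---|
| Permutations of $n$ points on a line | $0$ |
| Planar rotation of order $n$ | $\Theta(L^{-1})$ |
| Any nontrivial finite rotation group in $\mathbb R^3$ | $\Theta(L^{-2})$ |
| $x\mapsto-x$ in $\mathbb R^d$ | $\Theta(L^{-\lceil d/2\rceil})$ |
| Permutations of $n$ points in $\mathbb R^m$, $m\ge2$ | $\Theta(L^{-\lceil nm/2\rceil})$ |
| Half-turn of a ring in $\mathbb R^8$ | $\Theta(L^{-4})$ |
| Third of a turn of the same ring | $\Theta(L^{-5})$ |

These costs are not in general explained by a lack of room in the latent space. For a rotation of order $n$, the winding map $(r,\theta)\mapsto(r,n\theta)$ is Lipschitz and leaves no seam. For points in the plane, the elementary symmetric polynomials do the same. The winding map even fits the general RAD change of variable formula, with Jacobian $n$ and gating probabilities $1/n$. In these examples the entire cost comes from folding one coordinate at a time.

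Our bounds concern the sharing performed by the encoder. They do not prevent a flexible gating network from fitting an invariant density by learning its copies separately. They also assume a connected domain, so they do not apply when a symmetry only exchanges separated clusters, as in the two moons problem of Dinh et al. (2019).

## 6 Conclusion

We measured the cost of removing a finite symmetry by folding. Reflection groups cost nothing, and every other group forces a seam whose volume decays only polynomially in the Lipschitz constant, at any depth. The exponent is determined for all groups of even index, for all groups in dimensions 2, 3 and 5, and for odd rotations of a ring when $d\equiv2\pmod3$. For the other cases of odd index we have only the bounds above. We have not tracked how the constant in the upper bounds depends on the tolerance.
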